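# Learning the linear equilibrium in bilateral bargaining: risk aversion, sampled payoffs, and a sharp degree threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-double auction between one buyer and one seller has many equilibria, of which the linear one is the usual benchmark. Bichler, Kohring, Oberlechner and Pieroth proved that Neural Pseudogradient Ascent (NPGA) converges to it locally for $k=1/2$, uniform priors, risk-neutral traders, exact gradients, and single neurons. We treat every $k\in(0,1)$, with either uniform priors and risk-averse power utilities, or power priors and risk neutrality. For single neurons and suitable step sizes, NPGA projected onto a polytope of overlapping bid ranges converges from every point of that polytope. Convergence is exponential with exact gradients and almost sure with sampled payoffs. Without projection, exact gradients give local convergence for networks of any depth whose activations operate in their affine range. For risk-neutral traders with polynomial strategies in an orthonormal basis, we find the exact degree up to which local exponential convergence persists. In the original market, it holds for every regular parametrization up to degree two, for some but not all in degree three, and for none from degree four on.

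*Keywords:* Double auctions, Learning in games, Bayes-Nash equilibrium

## 1. Introduction

Double auctions set prices from the offers of both market sides. Their smallest instance has one buyer, one seller, and one good. In the $k$-double auction, trade takes place if the bid $b$ is at least the ask $s$, and the price is $kb+(1-k)s$. Both traders gain from misreporting, and already with uniform priors there is a continuum of Bayes-Nash equilibria (BNE). For $k=1/2$, the linear equilibrium maximizes the expected gains from trade among them (Myerson and Satterthwaite, 1983). It therefore matters when a learning algorithm finds this equilibrium.

### 1.1. Equilibrium Computation

NPGA (Bichler et al., 2021) represents each bid function by a neural network and lets all traders follow estimated utility gradients. Bichler, Kohring, Oberlechner and Pieroth (2023), henceforth BKOP, observed that it reaches the linear equilibrium from truthful bidding, also under risk aversion.

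Their Proposition 1 covers a small part of this observation. It gives local exponential convergence for $k=1/2$, uniform priors, risk neutrality, exact gradients, and one neuron per trader. The proof computes the eigenvalues of a Jacobian by machine, and they report repeating the computation on a grid of values of $k$. They also show that the game is not monotone, which rules out the most common route to a global guarantee.

### 1.2. Contributions

Our results hold for $k\in(0,1)$ and concern two environments: uniform priors with arbitrary, possibly different, risk exponents in $(0,1]$, and power priors with risk-neutral traders.

First, we prove a weighted variational stability inequality on a polytope of linear strategies that contains truthful bidding. Projected NPGA with single neurons consequently converges from every point of the polytope, even if it observes only realized payoffs (Theorem 1). The same inequality gives local convergence under exact gradients for deep networks that operate in the affine range of their activations (Theorem 2).

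Second, we determine how far local exponential convergence extends to polynomial strategies of risk-neutral traders. For an orthonormal basis we obtain an exact degree threshold (Theorem 3). For the market of BKOP we settle the question across all regular parametrizations (Theorem 4). Their conclusion extends to cubic strategies, and no choice of parametrization extends it to quartic ones.

Section 2 reviews earlier work. Sections 3 and 4 describe the market and the algorithm, Section 5 states the results, and Section 6 concludes. All proofs are in the appendices and can be checked by hand.

## 2. Related Literature

### 2.1. Bilateral Trade

Chatterjee and Samuelson (1983) derived the linear equilibrium, including a version for risk-averse traders. Leininger et al. (1989) and Satterthwaite and Williams (1989) constructed continua of further equilibria. Saran and Serrano (2007) studied a regret-driven adjustment process, which selects bids tougher than the linear equilibrium. We claim no novelty for the equilibrium formulas below.

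### 2.2. Equilibrium Learning Algorithms

Variational stability, also called the Minty condition, is a standard sufficient condition for convergence (Mertikopoulos and Zhou, 2019). Weighting the players' gradients goes back to Rosen (1965).

The condition often fails in Bayesian games. Bichler, Lunowa et al. (2023) show this for the first-price auction. Höhener and Bichler (2026) show it for Bertrand competition with sufficiently fine piecewise-linear strategies and compute Lyapunov certificates instead. Bichler, Hierhager and Höhener (2026) prove global convergence in function space for a class that includes first-price auctions. These two convergence results require all players to share one strategy, and they do not cover bargaining. To our knowledge, the proposition of BKOP is the best published guarantee for NPGA in this market.

We pass from stability to convergence with known techniques. For sampled payoffs we balance bias against variance, as in Nesterov and Spokoiny (2017) and Bravo et al. (2018). For deep networks we measure errors in the inverse of the tangent kernel of Jacot et al. (2018), as Hudson et al. (2026) do for variational inequalities. The new ingredients are the stability inequality itself and the analysis of polynomial strategies.

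## 3. Economic Model

### 3.1. Preliminaries

The buyer's value $v$ and the seller's cost $c$ are independent and lie in $[0,1]$. Strategies $\beta_B,\beta_S$ map types to real bids. Trade at price $p$ yields utilities $U_B(v-p)$ and $U_S(p-c)$, and no trade yields zero. Here
$$U_i(x)=\operatorname{sgn}(x)|x|^{\rho_i},\qquad \rho_i\in(0,1].$$
This is the risk model of BKOP, extended as an odd function because losses can occur out of equilibrium. We write $u_i$ for the ex-ante utility and put $k_B=k$, $k_S=1-k$.

**Assumption 1.** *We have $k\in(0,1)$, and one of the following holds.*

- **(R)** *Both priors are uniform, and $\rho_B,\rho_S\in(0,1]$ are arbitrary.*
- **(P)** *$\rho_B=\rho_S=1$, $\Pr(v\ge x)=(1-x)^{\alpha_B}$ and $\Pr(c\le x)=x^{\alpha_S}$, with $\alpha_B,\alpha_S\ge1$.*

Reflecting all types and bids at $1/2$ and replacing $k$ by $1-k$ exchanges the two traders. We use this symmetry throughout.

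### 3.2. Equilibrium Analysis

In case (R), define
$$q_i=\frac{(1-k_i)\,k_i^{1/\rho_i}}{1-k_i^{1+1/\rho_i}}.$$
In case (P), define $q_i=k_i/(k_i+\alpha_{-i})$. In both cases $0<q_i\le k_i/(1+k_i)$. The *linear equilibrium* is
$$\beta_B^*(v)=(1-q_B)v+q_BL^*,\qquad \beta_S^*(c)=(1-q_S)c+q_SH^*,\tag{1}$$
where
$$H^*=\beta_B^*(1)=\frac{1-q_B}{1-q_Bq_S},\qquad L^*=\beta_S^*(0)=q_SH^*.$$
Appendix A verifies that it is a BNE. The bound on $q_i$ implies $H^*-L^*\ge1/2$.

### 3.3. Expected Utility with Linear Strategies

Let $\theta_i\in\mathbb R^2$ consist of the slope and intercept of $\beta_i$, and let $F_i=\nabla_{\theta_i}u_i$. Write $L=\beta_S(0)$ for the lowest ask and $H=\beta_B(1)$ for the highest bid. For $\epsilon\in(0,1/2)$, define
$$\Theta_\epsilon=\{\theta:\ 0\le\beta_B(0)\le L,\quad L+\epsilon\le H\le\beta_S(1)\le1\}.$$
The conditions $\beta_B(0)\le L$ and $H\le\beta_S(1)$ come from Assumption 2 of BKOP. We also keep bids in $[0,1]$ and require an arbitrarily small overlap $\epsilon$, since both gradients vanish when $H<L$. This polytope contains truthful bidding, and the parameter $\theta^*$ of (1) lies in its interior.

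**Proposition 1.** *Under Assumption 1 there are explicit weights $w_B,w_S>0$ with the following property. For every $\epsilon\in(0,1/2)$ there is $\mu_0>0$ such that*
$$\sum_{i\in\{B,S\}}w_i\langle F_i(\theta),\theta_i-\theta_i^*\rangle\le-\mu_0|\theta-\theta^*|^2\qquad\text{for all }\theta\in\Theta_\epsilon.\tag{2}$$

The weights and the proof are given in Appendix B. Inequality (2) compares each profile only with the equilibrium, so it is compatible with the failure of monotonicity.

## 4. Learning Algorithm

### 4.1. NPGA

Fix arbitrary relative learning rates $\lambda_B,\lambda_S>0$, and let $\Gamma$ multiply trader $i$'s parameters by $\lambda_i$. With exact feedback, NPGA is
$$\theta^{t+1}=\theta^t+\gamma\,\Gamma\big(\nabla_{\theta_B}u_B,\nabla_{\theta_S}u_S\big)(\theta^t).\tag{3}$$
For single neurons we also consider the projected version
$$\theta^{t+1}=\operatorname{proj}_{\Theta_\epsilon}\big(\theta^t+\gamma_t\Gamma\hat F^t\big),\qquad t\ge1.\tag{4}$$
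The projection acts on both traders jointly, in the norm $\|\theta\|_*^2=\sum_i(w_i/\lambda_i)|\theta_i|^2$. Under *exact feedback*, $\hat F^t=F(\theta^t)$. Under *sampled feedback*, we use the evolution-strategies estimator of NPGA,
$$\hat F_i^t=\frac1{\sigma_tP}\sum_{p=1}^P\hat u_{i,p}Z_{i,p}.$$
The $Z_{i,p}$ are independent standard Gaussian vectors. The number $\hat u_{i,p}$ is the average realized utility in a fresh batch of auctions played at $(\theta_i^t+\sigma_tZ_{i,p},\theta_{-i}^t)$. Both $P$ and the batch size are fixed and may equal one.

### 4.2. Networks

Let $\mathcal P_n$ be the space of polynomials of degree at most $n$, where $n\ge1$.

**Definition 1.** A *regular parametrization of degree $n$* consists of two $C^2$ maps $\theta_i\mapsto\beta_i\in\mathcal P_n$, each defined near a point $\theta_i^*$ at which its value is $\beta_i^*$ and its derivative is surjective. It is *minimal* if both derivatives are bijective.

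**Definition 2.** A parametrization *learns* $\beta^*$ if, for every sufficiently small $\gamma>0$, there are $C<\infty$, $\varrho<1$ and a neighborhood of $\theta^*$ from which the iterates (3) converge and satisfy $\|\beta^t-\beta^*\|\le C\varrho^t\|\beta^0-\beta^*\|$.

Definition 1 includes deep networks. Consider a fully connected network with biases that represents $\beta_i^*$ at $\theta_i^*$. Suppose that, for all inputs in $[0,1]$, each preactivation stays in an open interval on which its activation is affine. We then say that the network is *in its affine range*.

Near $\theta_i^*$, such a network computes a linear strategy whose coefficients are polynomials in the parameters. The output bias moves only the intercept, and scaling the first-layer weights scales the nonzero slope. The network is therefore regular of degree one. ReLU and SELU networks of any depth and width have such points $\theta_i^*$, obtained by making all preactivations positive.

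## 5. Results

### 5.1. Single Neurons

**Theorem 1.** *Let Assumption 1 hold, let $\epsilon\in(0,1/2)$, and start (4) at any point of $\Theta_\epsilon$. There are $\mu,\bar\gamma>0$, independent of the starting point, such that the following holds.*

1. *With exact feedback and constant $\gamma_t=\gamma\in(0,\bar\gamma]$,*
$$\|\theta^{t+1}-\theta^*\|_*^2\le(1-\gamma\mu)^t\|\theta^1-\theta^*\|_*^2.$$
2. *With sampled feedback, $\sigma_t=t^{-1/4}$ and $\gamma_t=\gamma/t$ for any $\gamma>0$, we have $\theta^t\to\theta^*$ almost surely. If $\gamma\mu\ge1$, then $\mathbb E\|\theta^t-\theta^*\|_*^2=O(t^{-1/2})$.*

### 5.2. Deep Networks

**Theorem 2.** *Under Assumption 1, every regular parametrization of degree one learns $\beta^*$. In particular, this holds for networks of any depth and width in their affine range.*

No projection is involved here. The local convergence proved by BKOP is the case of single neurons, uniform priors, risk neutrality, and $k=1/2$. Theorems 1 and 2 are proved in Appendix C.

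### 5.3. Polynomial Strategies

Let $\omega^*$ be the product of the equilibrium densities of bids and asks on $[L^*,H^*]$. We regard a change in a trader's strategy as a function of that trader's equilibrium bid, and we give $\mathcal P_n$ the inner product of $L^2(\omega^*)$. The *orthonormal parametrization* uses the coefficients in an orthonormal basis. For uniform priors, one can take normalized Legendre polynomials on $[L^*,H^*]$.

**Theorem 3.** *In case (P) of Assumption 1, the orthonormal parametrization of degree $n$ learns $\beta^*$ if and only if*
$$q_Bq_S\,(n-1)^2<1.\tag{5}$$
*If the left side exceeds one, then $\theta^*$ is unstable for every $\gamma>0$.*

Since $q_Bq_S\le1/9$, degree three always satisfies (5). For uniform priors, (5) reads $k(1-k)\,n(n-2)<2$. The largest admissible degree is thus 3 for $k=1/2$, 5 for $k=0.1$, and 15 for $k=0.01$.

### 5.4. Risk-Neutral Traders with Uniform Priors

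One might hope to pass the threshold by choosing a better parametrization. For the average mechanism this is impossible.

**Theorem 4.** *Let the traders be risk-neutral and the priors uniform.*

1. *For every $k\in(0,1)$, every regular parametrization of degree $n\le2$ learns $\beta^*$.*
2. *For $k=1/2$ and $n=3$, some regular parametrizations learn $\beta^*$ and others do not.*
3. *For $k=1/2$ and $n\ge4$, no regular parametrization learns $\beta^*$. If the parametrization is minimal, then $\theta^*$ is not even asymptotically stable, for any $\gamma>0$.*

Theorems 3 and 4 are proved in Appendix D.

## 6. Conclusions

Although the bargaining game is not monotone, its linear equilibrium is variationally stable, after weighting, on all of $\Theta_\epsilon$. This yields guarantees under risk aversion, under power priors, and from realized payoffs alone. Richer strategy spaces eventually destroy local stability, because a trader's response to a perturbation of degree $j$ grows linearly in $j$.

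Some questions remain open. Theorem 1 uses a joint projection, which a solver can apply but independent traders cannot. Theorem 2 excludes networks with kinks inside the type interval. We also do not treat Gaussian priors, or risk aversion combined with non-uniform priors.

## References

Bichler, M., Fichtl, M., Heidekrüger, S., Kohring, N., and Sutterer, P. (2021). Learning equilibria in symmetric auction games using artificial neural networks. *Nature Machine Intelligence*, 3:687–695.

Bichler, M., Hierhager, P., and Höhener, J.-S. (2026). Global last-iterate convergence of symmetric gradient play in Möbius pricing games. arXiv:2611.28897.

Bichler, M., Kohring, N., Oberlechner, M., and Pieroth, F. (2023). Learning equilibrium in bilateral bargaining games. *European Journal of Operational Research*.

Bichler, M., Lunowa, S. B., Oberlechner, M., Pieroth, F. R., and Wohlmuth, B. (2023). On the convergence of learning algorithms in Bayesian auction games. arXiv:2311.15398.

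Bravo, M., Leslie, D., and Mertikopoulos, P. (2018). Bandit learning in concave N-person games. *NeurIPS*.

Chatterjee, K. and Samuelson, W. (1983). Bargaining under incomplete information. *Operations Research*, 31:835–851.

Höhener, J. and Bichler, M. (2026). Stability beyond Minty: Numerical Lyapunov certification for equilibrium learning in Bayesian Bertrand competition. arXiv:2605.17607.

Hudson, B., Yao, R., Zhang, K., Charlin, L., and Frejinger, E. (2026). Learning to solve non-potential variational inequalities with amortized extragradient. arXiv:2612.02714.

Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.

Krasnosel'skii, M. A. and Zabreiko, P. P. (1984). *Geometrical Methods of Nonlinear Analysis*. Springer.

Leininger, W., Linhart, P., and Radner, R. (1989). Equilibria of the sealed-bid mechanism for bargaining with incomplete information. *Journal of Economic Theory*, 48:63–106.

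Mertikopoulos, P. and Zhou, Z. (2019). Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 173:465–507.

Myerson, R. B. and Satterthwaite, M. A. (1983). Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 29:265–281.

Nesterov, Y. and Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566.

Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33:520–534.

Saran, R. and Serrano, R. (2007). The evolution of bidding behavior in private-values auctions and double auctions. Working Paper 2007-01, Brown University.

Satterthwaite, M. A. and Williams, S. R. (1989). Bilateral trade with the sealed bid k-double auction: Existence and efficiency. *Journal of Economic Theory*, 48:107–133.

## Appendix A. First-Order Conditions

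We treat the buyer and drop the index $B$ from $q$, $\rho$ and $U$. Let the seller use an increasing linear strategy with range $[L,\bar s]$, and let the ask have distribution function $G_S$ and density $g_S$. The buyer's interim utility is
$$\bar u(v,b)=\int_{s\le b}U\big(v-kb-(1-k)s\big)\,g_S(s)\,ds.$$
Put $\zeta=(1-q)v+qL-b$. For $L<b<\bar s$, write $\partial_b\bar u=g_S(b)\,\phi/(1-q)$.

In case (P), $\partial_b\bar u=(v-b)g_S-kG_S$ and $G_S/g_S=(b-L)/\alpha_S$. Hence $\phi=\zeta$.

In case (R), $g_S$ is constant, and differentiation gives
$$(1-k)\,\partial_b\bar u/g_S=U(v-b)-kU\big(v-kb-(1-k)L\big).$$
Let $\vartheta=k^{1/\rho}$, so that $kU(x)=U(\vartheta x)$ and $q=\vartheta(kq+1-k)$. Then
$$\phi=\frac{1-q}{1-k}\,[U(X)-U(Y)],\tag{A.1}$$
where
$$X=v-b=q(v-L)+\zeta,\qquad Y=\vartheta\big(v-kb-(1-k)L\big)=q(v-L)+k\vartheta\zeta.$$

In both cases $\phi$ has the sign of $\zeta$. Moreover, $\bar u$ vanishes for $b\le L$ and decreases for $b\ge\bar s$. Against $\beta_S^*$, the bid $\beta_B^*(v)\in(L^*,H^*]$ is therefore optimal when $v>L^*$. When $v\le L^*$, it is optimal not to trade, and indeed $\beta_B^*(v)\le L^*$. By symmetry, (1) is a BNE.

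For $\theta\in\Theta_\epsilon$ and $z\in[0,1]$, let $v(z)$ and $c(z)$ be the types that submit $L+(H-L)z$. Let $g_B$ be the density of the bid and put $\Omega=\int_L^Hg_Bg_S$. Then
$$F_B(\theta)=\frac{\Omega}{1-q}\,\mathbb E_z\big[\phi\cdot(v(z),1)\big],\tag{A.2}$$
where $z$ has density proportional to $z^{\alpha_S-1}(1-z)^{\alpha_B-1}$ in case (P) and is uniform in case (R). The seller's formula contains the same factor $\Omega$ and the same law of $z$.

**Lemma 1.** *The field $F$ is continuous wherever both slopes are positive, and it is Lipschitz near $\theta^*$. In particular, $|F(\theta)|\le C|\theta-\theta^*|$ on $\Theta_\epsilon$.*

*Proof.* The function $\bar u$ is continuous in $b$. Its derivative in $b$ is locally bounded, and it is jointly continuous except where $b\in\{L,\bar s\}$. These bids have probability zero, so dominated convergence gives the first claim.

In case (P), formula (A.2) is smooth near $\theta^*$. In case (R), $X$ and $Y$ are affine in $z$, depend smoothly on $\theta$, and have nonzero slope at $\theta^*$. For an affine function $X$ with slope $m\ne0$,
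$$\int_0^1U'(X(z))\,dz=\frac{U(X(1))-U(X(0))}m,$$
which is locally bounded in $X$. Integrating along segments shows that $X\mapsto U\circ X\in L^1(0,1)$ is locally Lipschitz. Hence so is (A.2). The last claim follows from $F(\theta^*)=0$ and compactness. ∎

## Appendix B. Proof of Proposition 1

Define the affine functions and numbers
$$\xi(z)=(\beta_B-\beta_B^*)(v(z)),\qquad \eta(z)=(\beta_S-\beta_S^*)(c(z)),$$
$$h=\xi(1)=H-H^*,\qquad \ell=\eta(0)=L-L^*.$$
Then $\zeta=q_B\ell-\xi$. By (A.2),
$$\langle F_i,\theta_i-\theta_i^*\rangle=\frac{\Omega\,I_i}{1-q_i},$$
where $I_B=\mathbb E_z[\phi\xi]$ and $I_S$ is its mirror image.

Write $\|f\|^2=\mathbb E_zf^2$. By compactness, on $\Theta_\epsilon$ the factor $\Omega$ has a positive lower bound, and $\|\xi\|^2+\|\eta\|^2$ is at least a positive multiple of $|\theta-\theta^*|^2$. It therefore suffices to bound a positive combination of $I_B$ and $I_S$ by a fixed negative definite quadratic form in $(\xi,\eta)$.

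For affine $f$, the Cauchy–Schwarz inequality gives
$$f(z_0)^2\le\Big(1+\frac{(z_0-\mathbb Ez)^2}{\operatorname{Var}z}\Big)\|f\|^2.\tag{B.1}$$

### B.1. Power Priors

By (B.1), $h^2\le K_B\|\xi\|^2$ and $\ell^2\le K_S\|\eta\|^2$, where
$$K_i=\frac{(\alpha_B+\alpha_S)(1+\alpha_i)}{\alpha_{-i}}.$$
Put $a_i=q_i\sqrt{K_{-i}}$. We have $q_Bq_S<1/(4\alpha_B\alpha_S)$ and $K_BK_S\le4(\alpha_B+\alpha_S)^2\le16\alpha_B^2\alpha_S^2$. Hence $a_Ba_S<1$. Moreover,
$$2I_B=2\,\mathbb E_z[\xi(q_B\ell-\xi)]\le q_B^2\ell^2-\|\xi\|^2\le a_B^2\|\eta\|^2-\|\xi\|^2.$$
Together with the mirror inequality, this gives
$$\frac{2I_B}{a_B}+\frac{2I_S}{a_S}\le-(1-a_Ba_S)\Big(\frac{\|\xi\|^2}{a_B}+\frac{\|\eta\|^2}{a_S}\Big).$$
This proves (2) with $w_i=(1-q_i)/a_i$.

### B.2. Risk-Averse Traders

Let $r=1/\rho$ and $D=\{z:\zeta\xi>0\}$. The set $D$ describes the types whose gradient points away from their equilibrium bid.

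*Step 1: outside $D$, we have $\phi\xi\le\zeta\xi$.* Note that $X-Y=(1-k\vartheta)\zeta$ and $(1-q)(1-k\vartheta)=1-\vartheta$. For $\zeta\ne0$, (A.1) thus gives
$$\frac\phi\zeta=\frac{1-\vartheta}{1-k}\cdot\frac{U(X)-U(Y)}{X-Y}.$$
We have $|X|\le1$ and $|Y|\le\vartheta$. If $XY\ge0$, concavity of $U$ on $[0,1]$ shows that the last quotient is at least
$$\frac{U(1)-U(\vartheta)}{1-\vartheta}=\frac{1-k}{1-\vartheta}.$$
If $XY<0$, the quotient is at least one, and $\vartheta\le k$. So $\phi/\zeta\ge1$ in both cases, which proves the claim.

*Step 2: a bound on $D$.* On $D$ we have $\ell\ne0$, $\zeta=yq\ell$ and $\xi=(1-y)q\ell$ for some $y\in(0,1)$. By (A.1) and homogeneity of $U'$,
$$\phi\xi=\frac{1-q}{1-k}\,q^{1+\rho}\ell^2\,(1-y)\int_{k\vartheta y}^yU'(v-L+a\ell)\,da.$$
Use $1-q\le1$ and $1-y\le1-a$, and extend the integral to $[0,1]$. With Step 1, we obtain
$$I_B\le\mathbb E_z[\zeta\xi]+\frac{q^{1+\rho}K}{1-k}\,\ell^2,\qquad K=\mathbb E_z\Big[\mathbf 1_D\int_0^1(1-a)\,U'(v-L+a\ell)\,da\Big].\tag{B.2}$$

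*Step 3: $K\le2^{-\rho}(1-L^*)^{\rho-1}$.* The type $v(z)$ is uniform on an interval $[1-x,1]$. If $\ell=0$, then $D$ is empty.

Let $\ell<0$, fix $a$, and put $A=1-L+a\ell\ge1-L^*$. Then
$$\mathbb E_zU'(v-L+a\ell)=\frac{U(A)-U(A-x)}x\le2^{1-\rho}A^{\rho-1}.$$
For $x\le A$ this follows from concavity. For $x>A$ it follows from $A^\rho+(x-A)^\rho\le2^{1-\rho}x^\rho$. Integrating against $1-a$ proves the claim.

Let $\ell>0$. On $D$ we have $\zeta>0$ and $b\ge L$, hence $v>L$. The integrand is nonnegative and nonincreasing in $v$ on $(L,1]$. So $K$ is at most its average over $v=L+y(1-L)$, with $y$ uniform on $[0,1]$. For $\lambda=(1-L)/(1-L^*)\in(0,1)$,
$$v-L+a\ell=(1-L^*)\big(\lambda y+(1-\lambda)a\big).$$
Convexity of $U'$ on $(0,\infty)$ yields
$$\frac K{(1-L^*)^{\rho-1}}\le\int_0^1\!\!\int_0^1(1-a)\,\rho\,\big[\lambda y^{\rho-1}+(1-\lambda)a^{\rho-1}\big]\,dy\,da=\frac\lambda2+\frac{1-\lambda}{1+\rho}.$$
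The right side is at most $1/(1+\rho)\le2^{-\rho}$.

*Step 4: the constants.* Jensen's inequality for $x^r$ on $[k,1]$ gives
$$\frac{1-k^{r+1}}{1-k}\ge(r+1)\Big(\frac{1+k}2\Big)^r.$$
Consequently,
$$q\le\frac1{r+1}\Big(\frac{2k}{1+k}\Big)^r\le\frac{k^{r/2}}{r+1}.\tag{B.3}$$
Put $\delta=q\sqrt{(1-k)/k}$. Since $8k(1-k)\le(1+k)^2$, the first bound in (B.3) gives $\delta\le1/(\sqrt2\,(r+1))$. Thus
$$\delta+\tfrac34\delta^2\le\frac{2^{-1/2}+3/16}{r+1}<\frac1{r+1}.\tag{B.4}$$

The second bound in (B.3), together with $r-1\ge1-\rho$, gives
$$q^{1+\rho}/k\le(r+1)^{-1-\rho}\,k^{(1-\rho)/2}.$$
We also have $1-L^*\ge1-q_S\ge1/(2-k)$ and $(2-k)\sqrt k\le\frac43\sqrt{2/3}<1.1$. Step 3 now implies
$$\frac{4q^{1+\rho}K}k\le\frac{4.4}{r+1}\,\big(2.2\,(r+1)\big)^{-1/r}\le\frac r{r+1}.\tag{B.5}$$
The last inequality is equivalent to $\ln(2.2(r+1))+r\ln(r/4.4)\ge0$. This expression vanishes at $r=1$, and for $r\ge1$ its derivative is
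$$\frac1{r+1}+\ln r+1-\ln4.4\ \ge\ \tfrac32-\ln4.4>0.$$

*Step 5: adding the two traders.* We have $\mathbb E_z[\zeta\xi]=q^2\ell^2/4-\|\xi-q\ell/2\|^2$. By (B.2) and (B.5),
$$\frac{4(1-k)}{1-\delta/2}\,I_B\le Q_B:=\frac{\big(\delta^2+\frac r{r+1}\big)k\ell^2-4(1-k)\|\xi-q\ell/2\|^2}{1-\delta/2}.$$
Put $\hat h=\sqrt{1-k}\,h$ and $\hat\ell=\sqrt k\,\ell$. By (B.1) at $z_0=1$,
$$4(1-k)\|\xi-q\ell/2\|^2\ge\big(\hat h-\tfrac\delta2\hat\ell\big)^2\ge\big(1-\tfrac\delta2\big)\hat h^2-\big(\tfrac\delta2-\tfrac{\delta^2}4\big)\hat\ell^2.$$
Hence $Q_B\le\nu_B\hat\ell^2-\hat h^2$, where
$$\nu_B=\frac{\frac r{r+1}+\frac34\delta^2+\frac\delta2}{1-\delta/2}<1$$
by (B.4). Symmetrically, $Q_S\le\nu_S\hat h^2-\hat\ell^2$ with $\nu_S<1$.

The quadratic form $Q_B+Q_S$ is therefore negative unless $h=\ell=0$. In that case it is a combination of $\|\xi\|^2$ and $\|\eta\|^2$ with negative coefficients. So it is negative definite, and (2) holds with
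$$w_i=\frac{(1-k_i)(1-q_i)}{2-q_i\sqrt{(1-k_i)/k_i}}.\qquad∎$$

## Appendix C. Convergence of NPGA

### C.1. Proof of Theorem 1

Let $e=\theta-\theta^*$. By Proposition 1 and Lemma 1, there are $\mu,\Lambda>0$ such that on $\Theta_\epsilon$,
$$\langle\Gamma F,e\rangle_*\le-\mu\|e\|_*^2,\qquad\|\Gamma F\|_*\le\Lambda\|e\|_*.$$
The projection is nonexpansive and fixes $\theta^*$. With exact feedback,
$$\|e^{t+1}\|_*^2\le(1-2\gamma\mu+\gamma^2\Lambda^2)\|e^t\|_*^2.$$
Part 1 follows with $\bar\gamma=\mu/\Lambda^2$.

With sampled feedback, realized utilities are bounded by $C(1+|Z|)$. The conditional second moment of $\hat F^t$ is thus at most $C\sigma_t^{-2}$. The bias of $\hat F_i$ equals $\sigma^{-1}\mathbb E[R(\sigma Z)Z]$, where
$$R(\Delta)=u_i(\theta_i+\Delta,\theta_{-i})-u_i(\theta)-\langle F_i(\theta),\Delta\rangle.$$
By Lemma 1 and the at most linear growth of $u_i$, the ratio $|R(\Delta)|/|\Delta|$ is bounded and tends to zero with $\Delta$, uniformly on $\Theta_\epsilon$. For $\theta$ in a small ball around $\theta^*$, we even have $|R(\Delta)|\le C|\Delta|^2$ for all $\Delta$.

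The bias is therefore $O(\sigma)$ in this ball and uniformly $o(1)$ outside it. For all sufficiently small $\sigma$, the bias of $\Gamma\hat F$ has norm at most $C\sigma+\frac\mu4\|e\|_*$. Young's inequality gives, for all large $t$,
$$\mathbb E\big[\|e^{t+1}\|_*^2\mid\theta^1,\dots,\theta^t\big]\le(1-\mu\gamma_t)\|e^t\|_*^2+C\big(\gamma_t\sigma_t^2+\gamma_t^2\sigma_t^{-2}\big).$$
The last term equals $C't^{-3/2}$.

Hence $\|e^t\|_*^2+C'\sum_{j\ge t}j^{-3/2}$ is eventually a nonnegative supermartingale, and it converges almost surely. Summing expectations gives $\sum_t\mathbb E\|e^t\|_*^2/t<\infty$, so the limit is zero.

If $\gamma\mu\ge1$, then $\mathbb E\|e^t\|_*^2\le C''t^{-1/2}$ follows by induction for a sufficiently large $C''\ge2C'$, because $t^{-1/2}(1-\frac1{2t})\le(t+1)^{-1/2}$. ∎

### C.2. Proof of Theorem 2

Fix an inner product on each trader's copy of $\mathcal P_n$. Let $F(e)$ be the field of own-utility gradients at $\beta^*+e$. For a regular parametrization, write $e=\Phi(\theta)$ and
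$$M=D\Phi(\theta^*)\,\Gamma\,D\Phi(\theta^*)^{\top}=\operatorname{diag}(M_B,M_S).$$
This operator is positive definite. We call a matrix *Hurwitz* if all its eigenvalues have negative real part.

**Lemma 2.**

1. *Suppose that near zero, $|F(e)|\le C|e|$ and $\langle MF(e),e\rangle_\circ\le-\mu\|e\|_\circ^2$ for some inner product $\langle\cdot,\cdot\rangle_\circ$ and some $\mu>0$. Then the parametrization learns $\beta^*$.*
2. *If $F$ is $C^1$ near zero and $J=DF(0)$, then the parametrization learns $\beta^*$ if and only if $MJ$ is Hurwitz.*

*Proof.* A step of (3) changes $\theta$ by $\gamma\Gamma D\Phi(\theta)^\top F(e)$. Taylor's formula gives
$$e^+=e+\gamma MF(e)+O\big(\gamma|\theta-\theta^*||e|+\gamma^2|e|^2\big).$$
For small $\gamma$ and for $\theta$ in a small ball around $\theta^*$, this implies $\|e^+\|_\circ\le(1-\gamma\mu/2)\|e\|_\circ$. Up to a first exit from the ball, the parameters travel a distance of at most
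$$C\gamma\sum_t\|e^t\|_\circ\le2C\|e^0\|_\circ/\mu.$$
If they start close enough to $\theta^*$, they therefore never exit, and they converge. This proves part 1.

If $MJ$ is Hurwitz, the Lyapunov equation supplies an inner product as in part 1. Conversely, apply Definition 2 to $\theta^0=\theta^*+s\Delta$ and let $s\to0$ with $t$ fixed. As $D\Phi(\theta^*)$ is surjective, we obtain $\|(I+\gamma MJ)^t\|\le C\varrho^t$ for every $t$. Hence $MJ$ is Hurwitz. ∎

For Theorem 2, use slope and intercept as coordinates on $\mathcal P_1$, and put
$$\langle e,e'\rangle_\circ=\sum_iw_i\langle M_i^{-1}e_i,e_i'\rangle.$$
Then $\langle MF(e),e\rangle_\circ$ is the left side of (2). Proposition 1, Lemma 1 and Lemma 2 prove the theorem. ∎

## Appendix D. Polynomial Strategies

### D.1. Proof of Theorem 3

Polynomial strategies near $\beta^*$ have smooth inverses $V=\beta_B^{-1}$ and $W=\beta_S^{-1}$, and they satisfy $\beta_B(0)<L<H<\beta_S(1)$. Put $\kappa_i=k_i/\alpha_{-i}$, so that $q_i=\kappa_i/(1+\kappa_i)$. As in Appendix A, $\partial_b\bar u=(v-b)g_S-kG_S$. The own-utility derivatives in a direction $\psi$ are therefore
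$$\int_L^H\psi(V)\,R_B\,g_Bg_S\,dp\qquad\text{and}\qquad\int_L^H\psi(W)\,R_S\,g_Bg_S\,dp,$$
where
$$R_B=V-p-\kappa_B\frac W{W'},\qquad R_S=W-p+\kappa_S\frac{1-V}{V'}.\tag{D.1}$$
After substituting $p=L+(H-L)z$, the weight $g_Bg_S$ is $z^{\alpha_S-1}(1-z)^{\alpha_B-1}$ times a smooth positive function of $z$ and the coefficients. Thus $F$ is smooth. Both residuals in (D.1) vanish identically at equilibrium, so only their variations contribute to $J$.

From now on, let $z=(p-L^*)/(H^*-L^*)$. Write the perturbations of the two strategies as polynomials $\xi(z),\eta(z)$ in the normalized equilibrium bid. At equilibrium, $V'=1+\kappa_B$ and $W'=1+\kappa_S$, and the first variations of $V$ and $W$ are $-V'\xi$ and $-W'\eta$. With gradients taken in $L^2(\omega^*)$, we obtain
$$J\begin{pmatrix}\xi\\\eta\end{pmatrix}=\begin{pmatrix}-(1+\kappa_B)\xi+\kappa_B(\eta-z\eta')\\-(1+\kappa_S)\eta+\kappa_S\big(\xi+(1-z)\xi'\big)\end{pmatrix}.\tag{D.2}$$
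No projection onto $\mathcal P_n$ is needed, because the right side does not raise degrees.

For the orthonormal parametrization, $M=\operatorname{diag}(\lambda_BI,\lambda_SI)$. If we order monomials by degree, $MJ$ is block triangular with diagonal blocks
$$-\begin{pmatrix}\lambda_B(1+\kappa_B)&\lambda_B\kappa_B(j-1)\\\lambda_S\kappa_S(j-1)&\lambda_S(1+\kappa_S)\end{pmatrix},\qquad j=0,\dots,n.\tag{D.3}$$
Each block has negative trace, and its determinant has the sign of $1-q_Bq_S(j-1)^2$. Since $q_Bq_S<1$, all blocks are Hurwitz exactly when (5) holds. Lemma 2 gives the equivalence.

If $q_Bq_S(n-1)^2>1$, the last block has a positive eigenvalue. The linearization of (3) then has an eigenvalue greater than one, and $\theta^*$ is unstable. ∎

### D.2. Proof of Theorem 4

Now $\kappa_i=k_i$, and $\omega^*$ is constant. Write $\tilde f(z)=f(1-z)$, and let $Tf$ be the reflection of $f-zf'$. Then $T\tilde\xi=\xi+(1-z)\xi'$.

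Let $E_0,E_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $\tilde E_j=(-1)^jE_j$, and integration by parts gives
$$zE_j'=jE_j+\sum_{i<j}\sqrt{(2i+1)(2j+1)}\,E_i.$$
On $\mathcal P_3$, therefore,
$$T+T^\top=\begin{pmatrix}2&-\sqrt3&-\sqrt5&-\sqrt7\\-\sqrt3&0&\sqrt{15}&\sqrt{21}\\-\sqrt5&\sqrt{15}&-2&-\sqrt{35}\\-\sqrt7&\sqrt{21}&-\sqrt{35}&4\end{pmatrix}.$$

*Part 1.* For $e=(\xi,\eta)$, formula (D.2) gives
$$\sum_i\frac{\langle(Je)_i,e_i\rangle}{k_i}=-\frac{1+k}k\|\xi\|^2-\frac{2-k}{1-k}\|\eta\|^2+\langle\tilde\xi,(T+T^\top)\eta\rangle.$$
The first two coefficients have product $1+2/(k(1-k))\ge9$. The leading $3\times3$ block of $T+T^\top$ has characteristic polynomial $x^3-27x-6$, which has no root with $|x|\ge6$. The form is thus negative definite for $n\le2$. Lemma 2 applies with the inner product $\sum_ik_i^{-1}\langle M_i^{-1}e_i,e_i'\rangle$.

*Part 2.* The orthonormal parametrization learns $\beta^*$ by Theorem 3. For a counterexample, use the coordinates $(\tilde\xi,\eta)$, in which
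$$J=\frac12\begin{pmatrix}-3I&T\\T&-3I\end{pmatrix}.$$
For $f=E_3-E_2$ we have $\langle f,(T-3I)f\rangle=\sqrt{35}-5>0$. Choose a linear parametrization such that, in these coordinates, $M_B=M_S=N:=ff^\top+\tau I$ with $\tau>0$. On the invariant subspace $\tilde\xi=\eta$, the operator $MJ$ acts as $N(T-3I)/2$. Its trace is positive for small $\tau$, so $MJ$ is not Hurwitz.

*Part 3.* Here $q_Bq_S=1/9$. By (D.3), zero is a simple eigenvalue of $J$, coming from $j=4$. Hence $MJ$ is singular for every $M$, and Lemma 2 gives the first claim.

For the second claim, we expand $F$ along the kernel of $J$. Substitution in (D.2) shows that this kernel is spanned by $e_0=(\xi,\eta)$, where
$$\xi=z^2(1-z)(3-5z),\qquad\eta=-\tilde\xi,\qquad\eta-z\eta'=3\xi.$$
Measure all prices and values in the coordinate $z$. Let buyer $z$, whose value is $3z/2$, bid $z+s\xi(z)$. Let seller $y$ ask $y+s\eta(y)$. The two offers coincide at
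$$y=z+s(\xi-\eta)(z)+O(s^2).$$
In these units, (D.1) gives
$$2R_B=z-2s\xi(z)-y-sy\eta'(y)=3s\,[\xi(y)-\xi(z)]=3s^2Q(z)+O(s^3),$$
where $Q=\xi'(\xi-\eta)$. The weight and the limits of integration differ from their equilibrium values by $O(s)$. Let $Q_n$ be the orthogonal projection of $Q$ onto $\mathcal P_n$. By symmetry, for some $c_0>0$,
$$F(se_0)=c_0s^2\,(Q_n,-\tilde Q_n)+O(s^3).\tag{D.4}$$

We claim that $(Q_n,-\tilde Q_n)$ is not in the range of $J$. The operator $J$ commutes with the involution $(f,g)\mapsto(-\tilde g,-\tilde f)$, which fixes this vector. A preimage could therefore be chosen in the form $(-\tilde g,g)$. This would mean
$$2Q_n=3\tilde g+g-zg'\qquad\text{for some }g\in\mathcal P_n.\tag{D.5}$$

Put $x=2z-1$. For $g=x^j$, the right side of (D.5) is $(3(-1)^j+1-j)x^j-jx^{j-1}$. All these polynomials are annihilated by the linear functional $\chi$ that vanishes on $\mathcal P_3$ and satisfies
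$$\chi(x^4)=1,\qquad\chi(x^j)=\frac{j\,\chi(x^{j-1})}{3(-1)^j+1-j}\quad(j\ge5).$$
In particular, $\chi(x^5)=-\frac57$, $\chi(x^6)=\frac{15}7$ and $\chi(x^7)=-\frac53$.

Modulo $\mathcal P_3$, the monic Legendre polynomials in $x$ are
$$p_4\equiv x^4,\qquad p_5\equiv x^5,\qquad p_6\equiv x^6-\tfrac{15}{11}x^4,\qquad p_7\equiv x^7-\tfrac{21}{13}x^5,$$
and
$$16Q=(5x^3+3x^2-3x-1)(5x^4-6x^2+1)\equiv-\tfrac{28}{11}p_4-\tfrac{60}{13}p_5+15p_6+25p_7.$$
Truncating this expansion gives the following values.

| $n$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|
| $16\,\chi(Q_n)$ | $-28/11$ | $752/1001$ | $1132/91$ | $-8/21$ |

None of them is zero, so (D.5) is impossible and the claim holds.

By (D.4) and the claim, Lyapunov–Schmidt reduction turns $F=0$ into a scalar equation $c_1s^2+O(s^3)=0$ with $c_1\ne0$. Thus zero is an isolated zero of $F$ with local Brouwer degree $0$.

For a minimal parametrization, $\Phi$ is a local diffeomorphism and $\gamma\Gamma D\Phi^\top$ is invertible. Hence $\theta^*$ is an isolated fixed point of (3) with index $0$. An asymptotically stable fixed point of a continuous map in finite dimensions has index $1$ (Krasnosel'skii and Zabreiko, 1984). Therefore $\theta^*$ is not asymptotically stable. ∎
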